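# Sharp Consensus Thresholds for Saturated Double Integrators under Markovian Intermittent Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study double integrators that run a linear consensus protocol with saturating inputs while a finite Markov chain switches their links. We assume that the unsaturated network is almost surely exponentially stable. Consensus then depends on two times: the ratio $\tau$ of the velocity gain to the position gain, and an explicit correlation time $\beta$ of the links. For two agents, almost sure consensus is global if and only if $\tau\ge\beta/6$, and mean-square consensus is global if and only if $\tau>5\beta/6$. Moments converge at best polynomially, and we find the exact exponent. The almost sure criterion extends to directed networks in which an acyclic set of followers tracks a leader or a pair of agents. On every connected undirected graph whose links switch together, consensus in mean is global if $\tau>\beta/2$, and it fails from every state of disagreement if $\tau<\beta/2$.

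## I. Introduction

Mobile agents have limited actuators and unreliable links. Silva and Hsieh [1] model both by a saturated linear protocol over a Markov switching digraph. They estimate the mean-square region of convergence by ellipsoids and examine how the estimate changes with the switching frequency. Their analysis is local because bounded inputs can globally stabilize only plants without exponentially unstable modes [2].

For double integrators that obstruction is absent. On a fixed undirected graph, a saturated linear protocol gives global consensus for all positive gains [3]. We ask whether there is a critical switching frequency below which this property is lost, and whether it can be computed.

Earlier work treats neighboring problems. Global consensus on fixed graphs in discrete time is studied in [4], and semi-global consensus by low gain in [5]. The unsaturated double integrator can be stabilized through any persistently exciting channel with known excitation bounds [6], but Markov outages have unbounded length. Bounded second moments under bounded inputs are obtained for marginally stable plants with unreliable channels in [7], and for additive noise in [8], [9]. Bounded responses to deterministic disturbances are studied in [10]. These works give sufficient conditions or designs. We know of no exact threshold or convergence exponent for the saturated protocol under Markov switching.

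We show that different notions of consensus have different critical frequencies. Consider two agents joined by an on/off link with exponential up and down times. Then there are three thresholds, in the ratio $1:3:5$.

| Property | Holds globally if and only if |
|---|---|
| Almost sure consensus with saturation, given almost sure exponential stability without it | $\tau\ge\beta/6$ |
| Mean-square consensus without saturation | $\tau>\beta/2$ |
| Mean-square consensus with saturation | $\tau>5\beta/6$ |

The thresholds do not involve the actuator limit. At or below the last one, the mean-square region of convergence contains only the states that already agree. We also prove exact thresholds for two classes of networks of arbitrary size.

The mechanism is a balance at large amplitude. In suitable units, velocity feedback removes energy at rate $\tau$, while link fluctuations inject it at rate $\beta/2$. The energy of a pair resembles a squared Bessel process of dimension $3-6\tau/\beta$. This is the critical regime of Lamperti [11], [12]. Our proofs use perturbed test functions [13]. The closest analysis we know is Hairer's [14], which finds a critical parameter and power laws for two oscillators driven by white noise. Here the noise multiplies a force that reverses abruptly, and in a network some inputs may stay unsaturated while others oscillate. Both features need separate constructions.

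**Notation.** The positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. We write $\mathbb E[X;B]$ for $\mathbb E[X\mathbf 1_B]$. The matrix $L^+$ is the pseudoinverse of $L$, and $L_{II}$ is a principal submatrix.

## II. Preliminaries and Problem Formulation

### A. Dynamical network

Let $\theta_t$ be an irreducible finite Markov chain with constant generator $\Pi=[\pi_{\ell j}]$ and stationary law $\mu$. In mode $\ell$, put $a_{ij}(\ell)=1$ if $j$ is a neighbor of $i$, and $a_{ij}(\ell)=0$ otherwise. The protocol of [1] for $N$ double integrators is
$$\dot x_i=v_i,\qquad \dot v_i=-\operatorname{sat}\Big(k\sum_j a_{ij}(\theta_t)\big[x_i-x_j+\tau(v_i-v_j)\big]\Big),\tag{1}$$
where $k,\tau>0$ and $\operatorname{sat}$ clips its argument to $[-u_{\max},u_{\max}]$.

Let $z$ stack the pairs $(x_i-x_1,v_i-v_1)$, and put
$$\rho=\sum_i\big(|x_i-x_1|+|v_i-v_1|^2\big).$$
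Since accelerations are bounded, $\rho_t\le C(\rho_0+t^2)$ on every path.

**Definition 1.** From a given initial state, the network reaches *almost sure consensus* if $z_t\to0$ almost surely, and *$q$-th moment consensus* if $\mathbb E\|z_t\|^q\to0$, for every initial mode. The cases $q=1,2$ are consensus in mean and in mean square. A property is *global* if it holds from every initial state. The region $\mathscr C$ consists of the initial states that give mean-square consensus.

**Assumption 2.1.** The fundamental matrix $\Xi_t$ of the unsaturated disagreement system satisfies $\limsup t^{-1}\log\|\Xi_t\|<0$ almost surely, for every initial mode.

**Definition 2.** For a nonzero function $b\ge0$ of the mode, set
$$g=\frac b{\mu(b)},\qquad h=\int_0^\infty e^{s\Pi}(g-1)\,ds,\qquad \beta=2\mu(gh),\qquad \nu=\frac{3\tau}\beta-\frac12 .$$

Write $\Gamma f(\ell)=\sum_j\pi_{\ell j}(f(j)-f(\ell))^2$. Since $\Pi h=1-g$ and $\mu(h)=0$, we have $\mu(\Gamma h)=\beta$. Thus $\beta>0$ unless $b$ is constant, in which case we put $\nu=\infty$.

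Multiplying $\Pi$ by $\varepsilon$ divides $\beta$ by $\varepsilon$. For a two-state on/off link with mean down time $T_{\rm d}$ and mean up time $T_{\rm u}$, we have $\beta=2T_{\rm d}^2/(T_{\rm d}+T_{\rm u})$.

### B. Consensus as a return problem

**Lemma 2.1.** Under Assumption 2.1 there is $\delta>0$ with the following property. Let $\mathcal K$ be a bounded set such that, for some $t_0$ and $p_0>0$, we have $\mathbb P(\|z_{t_0}\|\le\delta)\ge p_0$ from every state in $\mathcal K$ and every mode. Let $S$ be a stopping time with $z_S\in\mathcal K$ that is almost surely finite from every state. Then
$$\Theta=\sup\{t:\|z_t\|>e^{-\sqrt t}\}$$
is almost surely finite. Moreover, for $m,\kappa>0$ and $\gamma\ge0$, with all bounds uniform over bounded sets of initial states:

(i) $\mathbb E[\rho_t^m;S>t]\le C(1+t)^\gamma$ implies $\mathbb E\rho_t^m\le C(1+t)^\gamma$;

(ii) $\mathbb P(S>t)\le Ct^{-\kappa}$ implies $\mathbb P(\Theta>t)\le Ct^{-\kappa}$.

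*Proof.* We begin with the usual small-moment argument (cf. [15]). Since $t^{-1}\log\|\Xi_t\|$ is bounded, Fatou's lemma gives $t_1$ with $\mathbb E\log\|\Xi_{t_1}\|<0$ in every mode. Hence $\mathbb E\|\Xi_{t_1}\|^\alpha<1$ in every mode for a small $\alpha>0$. By the Markov property, $Y=\sup_te^{ct}\|\Xi_t\|$ has $\mathbb EY^\alpha<\infty$ for some $c>0$.

Choose $\eta$ so that no input saturates when $\|z\|\le\eta$. Then choose $\delta<\eta$ with $\mathbb P(\delta Y\ge\eta)\le1/2$ in every mode.

Start a *trial* at time $S$. It fails at the first time, at least $t_0$ later, when $\|z\|\ge\eta$. After a failure, apply the rule $S$ again and start a new trial. Each trial has conditional probability at least $p_0/2$ of never failing. During a trial, $z$ stays in a fixed bounded set, and after age $t_0$ it follows the linear system. The moment bound on $Y$ shows that failure at an age above $s$ has probability at most $Ce^{-cs}$.

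The starting times $\xi_n$ satisfy $\mathbb P(\xi_n<\infty)\le(1-p_0/2)^{n-1}$. So there is a last trial, and $z$ decays exponentially during it. This proves $\Theta<\infty$.

For (i), the event $\{\xi_n\le t<\xi_{n+1}\}$ contributes at most $C(1+t)^\gamma\,\mathbb P(\xi_n<\infty)$. Sum over $n$ and add the contribution of $\{S>t\}$.

For (ii), $\xi_n$ is the sum of $n$ waiting times and $n-1$ failed trials. If $t<\xi_n<\infty$, one of these lasts more than $t/(2n)$. Successive conditioning gives
$$\mathbb P(t<\xi_n<\infty)\le Cn^{1+\kappa}(1-p_0/2)^{n}\,t^{-\kappa},$$
which is summable in $n$. If the last trial starts before $t/2$, then $\Theta>t$ forces its copy of $Y$ to exceed $ce^{ct}$. This has exponentially small probability. ∎

When $\gamma=0$ in (i), uniform integrability gives $q$-th moment consensus for all $q<m$. The next lemma is used for negative results.

**Lemma 2.2.** For $q,r>0$,
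$$r^q\,\mathbb P(\rho_t\ge r)\le C\sup_{t\le s\le t+\sqrt r}\mathbb E\|z_s\|^q .$$
In particular, $q$-th moment consensus implies $\mathbb E\rho_t^a\to0$ for $0<a<q$.

*Proof.* If $\rho_t\ge r$, some pair $(x,v)$ in $z_t$ has $|x|+v^2\ge r'=r/N$. Consider $[t,t+\epsilon\sqrt{r'}]$, with $\epsilon$ small in terms of $u_{\max}$. If $v_t^2\ge r'/2$, then $|v|\ge\sqrt{r'}/2$ throughout, so $|x|\ge\epsilon r'/8$ on at least half of the interval. Otherwise $|x|\ge r'/4$ throughout. Integrating $|x|^q$ over the interval proves the inequality. Integrating the resulting tail bound in $r$ proves the last claim. ∎

### C. The energy of one link

Fix $b$ as in Definition 2 and a number $y_0>0$. Put
$$\phi(y)=\max\{-1,\min\{1,y/y_0\}\},\qquad \Phi(y)=\int_0^y\phi,\qquad \partial=\partial_v+\tau\partial_y .$$
The function $G_s=\Pi e^{s\Pi}g$ decays exponentially, with $\int_0^\infty G_s\,ds=1-g$ and $\int_0^\infty sG_s\,ds=-h$. We replace the potential $\Phi$ by a version that looks ahead along free flight:
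$$\Psi(\ell,y,v)=g\,\Phi(y)+\int_0^\infty G_s\,\Phi(y+sv)\,ds,\qquad \psi=\partial\Psi .\tag{2}$$
On the integrand, $v\partial_y+\Pi$ acts as $d/ds$. Therefore
$$(v\partial_y+\Pi)\Psi=gv\phi(y),\qquad \Psi=\Phi(y)+O(|v|),\qquad \psi=O(1).\tag{3}$$
If $\phi(y+sv)=\phi(y)$ for $0\le s\le s_*$, then
$$\Psi=\Phi(y)-hv\phi(y)+O(|v|e^{-cs_*}),\qquad \psi=(\tau-h)\phi(y)+O(e^{-cs_*}).\tag{4}$$

A *link process* is a solution of
$$\dot v=-f+d,\qquad \dot y=v+\tau\dot v,$$
where $f,d$ are progressively measurable, $|f|\le M$, $\int_0^\infty|d|\,dt\le1$, and $f=g(\theta_t)\operatorname{sign}y$ whenever $|y|\ge y_0$. Its energy is $R=v^2/2+\Phi(y)$. For $d=0$ its generator is $\mathcal D=v\partial_y+\Pi-f\partial$. The constants below are uniform in $f$ and $d$.

For $a\ne0$, let $F(r)=r^a$ and $\lambda_a=a(\beta(2a+1)/6-\tau)$. Thus $\lambda_a=\frac\beta3a(a-\nu)$ when $\beta>0$. For $a=0$, let $F(r)=\log r$ and $\lambda_0=\beta/6-\tau$.

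**Lemma 2.3.** For each real $a$ there are functions $V_a^\pm(\ell,y,v)$ such that, for large $R$,
$$V_a^\pm=F(R)+O(R^{a-1/2}),\qquad \partial V_a^\pm=O(R^{a-1/2}),$$
$$\mathcal DV_a^-\le\lambda_aR^{a-1}+CR^{a-5/4},\qquad \mathcal DV_a^+\ge\lambda_aR^{a-1}-CR^{a-5/4}.$$

*Proof.* Put $Z=v^2/2+\Psi=R+O(\sqrt R)$ and
$$\omega=R^{-1/4}+\mathbf 1\{|y|\le R^{3/4}\}+\sqrt R\,\mathbf 1\{|y|\le y_0\}.$$
By (3), $\mathcal DZ=v(g\phi-f)-f\psi$. When $|y|>R^{3/4}$, (4) applies with $s_*=R^{1/4}/2$. Hence
$$\mathcal DZ=g(h-\tau)+O(\omega),\qquad \Gamma Z=v^2\Gamma h+O(R\omega).$$
The jumps of $Z$ are $O(\sqrt R)$, so Taylor's formula gives
$$\mathcal DF(Z)=F'(R)\,g(h-\tau)+\tfrac12F''(R)\,v^2\Gamma h+O(R^{a-1}\omega).$$

We next average over the mode and over the oscillation. Solve
$$-\Pi h_1=g(h-\tau)-(\beta/2-\tau),\qquad -\Pi h_2=\Gamma h-\beta;$$
both right-hand sides have $\mu$-mean zero. Define
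$$W=F(Z)+F'(R)h_1+\tfrac12F''(R)v^2h_2-\tfrac\beta3\big[F''(Z)\,yv-F''(R)\,\Phi h\big].$$
Since $\dot R=O(\sqrt R)$, the second and third terms replace $g(h-\tau)$ and $\Gamma h$ by their means, with error $O(R^{a-3/2})$. For the bracket we use
$$\mathcal D(yv-\Phi h)=v^2-\Phi+O(\sqrt R),\qquad \mathcal DF''(Z)=O\big(R^{a-3}(1+\omega)\big),$$
together with $yv=O(R^{3/2})$ and the fact that $yv$ does not jump. The bracket therefore has drift $F''(R)(v^2-\Phi)+O(R^{a-1}\omega)$. As $\frac12v^2-\frac13(v^2-\Phi)=\frac13R$, we obtain
$$\mathcal DW=(\tfrac\beta2-\tau)F'(R)+\tfrac\beta3RF''(R)+O(R^{a-1}\omega)=\lambda_aR^{a-1}+O(R^{a-1}\omega).$$

It remains to absorb $\omega$. Let
$$A=\frac v{\sqrt R}\Big[R^{1/4}\arctan(yR^{-3/4})+\arctan y\Big]=O(R^{1/4}).$$
Differentiating and using $v\dot y\ge v^2/2-C$ gives
$$\mathcal DA\ge\frac{v^2}{2R}\Big[\frac1{1+y^2R^{-3/2}}+\frac{\sqrt R}{1+y^2}\Big]-CR^{-1/4}\ge c\,\omega-CR^{-1/4}.$$
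The last step holds because $v^2\ge R$ when $|y|\le R^{3/4}$ and $R$ is large. Thus $V_a^\pm=W\pm C_1R^{a-1}A$ satisfies the drift bounds for large $C_1$. The other two bounds follow term by term, using $\partial R,\partial Z=O(\sqrt R)$ and $\partial A=O(1)$. ∎

**Lemma 2.4.** Let $S=\inf\{t:R_t\le r_0\}$, where $r_0$ is large in terms of the exponents involved, and let $R_0\ge r_0$.

(i) If $\nu\ge0$, then $S<\infty$ almost surely.

(ii) If $\kappa$ is finite and $0<\kappa\le\nu$, then $\mathbb E[R_t^\kappa;S>t]\le CR_0^\kappa$ and $\mathbb P(S>t)\le C(R_0/t)^\kappa$.

(iii) If $d=0$, $0<\nu<\infty$ and $n\in\mathbb N$, then $\mathbb E[R_t^{\nu+n};S>t]\le CR_0^{\nu+n}(1+t)^n$.

Suppose now that $d=0$ and that $R_0$ is sufficiently large.

(iv) If $0<\nu<\infty$, there is $\epsilon>0$ with $\mathbb P(R_t\ge\epsilon t)\ge ct^{-\nu}$ for large $t$.

(v) If $\nu\le0<a$, then $\inf_t\mathbb ER_t^a>0$. If $\nu<0$, then $\mathbb P(R_t\to\infty)>0$.

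*Proof.* All processes are stopped at $S$. The functions $V>0$ used in (i) and (ii) satisfy $|\partial V|\le CV$. Multiplying them by $\exp(-C\int_0^t|d|)\in[e^{-C},1]$ cancels the effect of $d$, so we omit $d$ from the calculations.

(ii) Choose $\kappa'>0$ in $(\kappa-\frac14,\kappa)$. Since $\lambda_\kappa\le0$ and $\lambda_{\kappa'}<0$, the function $V_\kappa^-+V_{\kappa'}^-\asymp R^\kappa$ is a supermartingale. This gives the first bound. If $\sigma_j$ is the exit time of $R$ from $(r_0,2^jR_0)$, it also gives $\mathbb P(\sigma_j<S)\le C2^{-j\kappa}$.

For $0<a<\min\{1,\nu\}$ we have $\mathcal DV_a^-\le-cR^{a-1}$. Hence the exit time from $(r_0,r)$ has conditional mean at most $Cr$, whatever the past. Iterating, its $m$-th moment is at most $Cr^m$. With $m=\kappa+1$,
$$\mathbb E(\sigma_{j+1}-\sigma_j)^m\le C2^{-j\kappa}(2^jR_0)^m .$$
Minkowski's inequality gives $\mathbb E\sigma_n^m\le C2^{-n\kappa}(2^nR_0)^m$. For $t\ge R_0$, choose $n$ with $2^nR_0\le t<2^{n+1}R_0$. Then
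$$\mathbb P(S>t)\le\mathbb P(\sigma_n<S)+\mathbb P(\sigma_n>t)\le C2^{-n\kappa}.$$

(i) Only $\nu=0$ remains. Then $V=V_0^--V_{-1/8}^+\asymp\log R$ has $\mathcal DV\le-cR^{-9/8}$. So $R$ leaves each interval $(r_0,r)$ almost surely, and it leaves through $r$ with probability at most $C\log R_0/\log r$. Let $r\to\infty$.

(iii) Since $\mathcal DV_m^-\le CR^{m-1}$,
$$\mathbb E[R_t^m;S>t]\le CR_0^m+C\int_0^t\mathbb E[R_s^{m-1};S>s]\,ds .$$
Induct over $m=\nu+n$, starting from (ii).

(iv) For positive $\nu'\in(\nu-\frac14,\nu)$, the function $V_\nu^+-V_{\nu'}^-\asymp R^\nu$ is a submartingale. By optional stopping, $R$ reaches a level $r\ge R_0$ before $S$ with probability at least $cr^{-\nu}$.

Next, $\frac12R^{-4}\le V_{-4}^-\le2R^{-4}$ and $\mathcal DV_{-4}^-\le CR^{-5}$. From level $r$, the probability of reaching $r/2$ within time $\epsilon_1r$ is therefore at most $\frac14+C\epsilon_1\le\frac12$, for small $\epsilon_1$. Taking $r=2t/\epsilon_1$ gives $\mathbb P(S>2t)\ge ct^{-\nu}$.

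Applying (ii) at times $t$ and $0$ gives $\mathbb P(S>2t,\ R_t<\epsilon t)\le C\epsilon^\nu t^{-\nu}$. Subtract, with $\epsilon$ small.

(v) For $\nu\le0<a$, the function $V_a^+\asymp R^a$ is a submartingale. Hence $\mathbb E[R_t^a;S>t]\ge cR_0^a-Cr_0^a>0$.

For $\nu<a<0$, the function $V_a^-\asymp R^a$ has $\mathcal DV_a^-\le-cR^{a-1}$. Hence $\mathbb P(S<\infty)\le C(R_0/r_0)^a<1$. On $\{S=\infty\}$, the supermartingale converges and $\int_0^\infty R^{a-1}dt<\infty$ almost surely. Its limit must therefore be zero, so $R_t\to\infty$. ∎

## III. Main Results

We begin with two agents and arbitrary directed switching, and put $b=a_{12}+a_{21}$. If $b$ vanishes in some mode, we call every state with $z_0\ne0$ *exposed*. Otherwise a state is exposed if $\|z_0\|$ is large enough in terms of the parameters and of the moment $q$ under discussion.

**Theorem 3.1.** Let $N=2$ and let $b$ be nonconstant.

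(i) From every exposed state, $q$-th moment consensus fails if $q\ge\nu$. If $\nu<0$, then $\|z_t\|\to\infty$ with positive probability from every exposed state.

(ii) If $\nu\ge0$ and Assumption 2.1 holds, almost sure consensus is global.

(iii) If $\nu>0$ and Assumption 2.1 holds, then $\mathbb E\|z_t\|^q=O(t^{q-\nu})$ for every $q>0$ and every initial state. From exposed states, as $t\to\infty$,
$$\mathbb E\rho_t^q\asymp t^{q-\nu},\qquad \limsup t^{\nu-q}\,\mathbb E\|z_t\|^q>0 .$$

Thus, under Assumption 2.1, consensus is global almost surely, in mean, and in mean square exactly when $\tau\ge\beta/6$, $\tau>\beta/2$, and $\tau>5\beta/6$, respectively.

*Proof.* Let $(x,v)=(x_2-x_1,v_2-v_1)/(u_{\max}\mu(b))$ and $y=x+\tau v$. This is a link process with $f=g\phi(y)$, $d=0$ and $y_0=1/(k\mu(b))$. At large amplitude, $R\asymp\rho$.

Suppose that $b$ vanishes in some mode and $z_0\ne0$. With positive probability the chain is in that mode at a time when $v\ne0$. Indeed, if $v_0=0$, a short visit to a mode with $b>0$ makes $v$ nonzero. A long stay in the mode with $b=0$ then raises $R$ above any prescribed level. So Lemma 2.4(iv) and (v) apply from every exposed state, after a fixed time shift. With Lemma 2.2, they give (i) and the lower bounds in (iii).

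In a fixed mode with $b>0$, the function $v^2/2+g\Phi(y)$ has derivative $-\tau g^2\phi(y)^2$. By LaSalle's principle the origin is globally asymptotically stable in that mode. The chain can reach this mode within unit time and stay there for any prescribed time. Hence $\mathcal K=\{R\le r_0\}$ satisfies the hypothesis of Lemma 2.1, and Lemma 2.4(i) gives (ii).

For $\nu>0$, choose $m=\nu+n>q$. Lemmas 2.4 and 2.1 give $\mathbb P(\Theta>t)\le Ct^{-\nu}$ and $\mathbb E\rho_t^m\le Ct^{m-\nu}$ for $t\ge1$. By Hölder's inequality,
$$\mathbb E\rho_t^q\le Ce^{-q\sqrt t}+(\mathbb E\rho_t^m)^{q/m}\,\mathbb P(\Theta>t)^{1-q/m}\le Ct^{q-\nu}.$$
Finally, $\|z\|\le C(\rho+\sqrt\rho)$. ∎

### A. Directed networks with nonsynchronous links

**Assumption 3.1.** Either agent 1 never has a neighbor (a *leader*), or agents 1 and 2 are linked in some mode and have no other neighbors (a *root pair*). Every remaining agent $i$ (a *follower*) has a neighbor in some mode, and all its neighbors have indices below $i$.

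For a leader put $\nu_1=\infty$. For a root pair, let $\nu_1=\nu_2$ be the exponent of $a_{12}+a_{21}$. For a follower, let $\nu_i$ be the exponent of $b_i=\mathbf 1\{i\text{ has a neighbor}\}$. Put $\kappa_i=\nu_i$ for a leader or a member of a root pair. For a follower put
$$\kappa_i=\min\Big\{\nu_i,\ \tfrac12\min_j\kappa_j\Big\},$$
where $j$ ranges over the neighbors of $i$ in all modes.

**Theorem 3.2.** Let Assumptions 2.1 and 3.1 hold.

(i) Almost sure consensus is global if and only if $\min_i\nu_i\ge0$.

(ii) Consensus in $q$-th moment is global if $q<\min_i\kappa_i$, and is not global if $q\ge\min_i\nu_i$.

When a follower violates the condition on $\nu_i$ in (i) or (ii), failure occurs from states arbitrarily close to agreement.

*Proof.* For necessity, a root pair is covered by Theorem 3.1(i). For a follower $i$, start all agents $j<i$ in agreement; they remain so. The state of $i$ relative to agent 1, divided by $u_{\max}\mu(b_i)$, is then a link process with $d=0$. If $\nu_i<\infty$, then $b_i$ vanishes in some mode, and the proof of Theorem 3.1(i) applies.

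For sufficiency, suppose $\min_i\nu_i\ge0$. Let $\mathcal V_i$ consist of $i$, its ancestors and the root agents. This subnetwork is autonomous and inherits Assumption 2.1. We prove by induction that it has $\Theta<\infty$ almost surely and that, for $0<\kappa<\kappa_i$,
$$\mathbb P(\Theta>t)\le Ct^{-\kappa},\qquad \sup_t\mathbb E\rho_t^\kappa\le C,\tag{5}$$
uniformly over bounded sets of initial states. For the root agents this follows from Lemmas 2.1 and 2.4, as above.

Let $i$ be a follower, $R$ the energy of its normalized relative state, and $z^-$ the disagreement of $\mathcal V_i\setminus\{i\}$. Take $\mathcal K=\{R\le r_0,\ \|z^-\|\le\eta_1\}$. If $z^-=0$, holding a mode with $b_i=1$ steers the subnetwork to the origin. By Gronwall's inequality, $\mathcal K$ therefore satisfies the hypothesis of Lemma 2.1 for small $\eta_1$. Let $S$ be its hitting time.

Call $t$ *bad* if $\|z^-_t\|>Ne^{-\sqrt t}$. By induction, the bad times are almost surely bounded. Fix a large $s_0$ with $Ne^{-\sqrt{s_0}}\le\eta_1$, and put $s_n=2^ns_0$.

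From $s_n$ until the next bad time, the follower obeys the equations of a link process. Indeed, bounded errors of its neighbors only enlarge $y_0$. The term $d$ comes from the acceleration of agent 1, which is $O(\|z^-\|)$ and so has integral at most one when $s_0$ is large. Extend this link process past the next bad time by replacing $z^-$ with zero.

Let $E_n$ be the event that no time after $s_n$ is bad. Let $B_n$ be the event that some time in $(s_{n-1},s_n]$ is bad, with $B_0$ the sure event. The events $B_n\cap E_n$ cover almost every path. On $E_n$, the time $S$ is at most the time when the extended link process first has $R\le r_0$. Thus $S<\infty$ by Lemma 2.4(i).

Now let $0<\kappa<\kappa_i$. By induction, $\mathbb P(B_n)\le Cs_n^{-\kappa'}$ for some $\kappa'>2\kappa$. The event $B_n$ is determined at time $s_n$, and $R\le Cs_n^2$ up to time $2s_n$. Conditioning at $s_n$ and applying Lemma 2.4(ii) gives
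$$t^\kappa\,\mathbb P(S>t)+\mathbb E[R_t^\kappa;S>t]\le C\sum_ns_n^{2\kappa-\kappa'}<\infty .$$
The other agents of $\mathcal V_i$ have bounded $\kappa$-th moments of $\rho$ by induction. Lemma 2.1 now gives (5). Almost sure convergence and uniform integrability complete the proof. ∎

### B. Arbitrary undirected graphs

On a graph with cycles, the energy need not follow a one-dimensional diffusion. Nevertheless, the threshold for the first moment does not depend on the graph.

**Theorem 3.3.** Let the Laplacian in mode $\ell$ be $b(\ell)L$, where $L$ is the Laplacian of a connected undirected graph and $b$ is nonconstant with values in $\{0,1\}$. Put $\nu_0=\tau/\beta+1/2$.

(i) If $\tau>\beta/2$ and Assumption 2.1 holds, consensus is global almost surely and in $q$-th moment for all $q<\nu_0$. This includes $q=1$.

(ii) If $\tau<\beta/2$, then $q$-th moment consensus fails from every $z_0\ne0$ for all $q>\nu_0$. This includes $q=1$.

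*Proof.* **Step 1: the corrected energy.** Let $(y,w)=(L(x+\tau v),Lv)/(u_{\max}\mu(b))$ and $y_0=1/(k\mu(b))$. Both vectors are orthogonal to $\mathbf 1$, and
$$\dot w=-gL\phi,\qquad \dot y=w-\tau gL\phi,$$
where $\phi_i=\phi(y_i)$. Define
$$R=\tfrac12w^\top L^+w+\sum_i\Phi(y_i),\qquad Z=\tfrac12w^\top L^+w+\sum_i\Psi(\ell,y_i,w_i).$$
Write $\mathcal D$ for the generator and $\psi_i=\psi(\ell,y_i,w_i)$. By (3), $\mathcal DZ=-g\,\phi^\top L\psi$. For $a>0$ and large $R$, Taylor's formula gives
$$\mathcal DZ^a=aR^{a-1}\big(D+O(R^{-1/2})\big),\qquad D=\mathcal DZ+\frac{a-1}{2R}\Gamma Z,\tag{6}$$
and $D$ is bounded.

Let $r_i=|y_i|+w_i^2$ and $n_T=\#\{i:\sqrt T<r_i\le T^6\}$. We claim that for $1\le a<\nu_0$, large $T$ and $R_0\ge T^{20}$,
$$\frac1T\,\mathbb E\int_0^TD\,dt\le-c+\frac C{\sqrt T}+\frac CT\,\mathbb E\int_0^Tn_T\,dt,\tag{7}$$
with $c,C$ independent of $T$. For $\nu_0<a\le1$, the same bound holds with $-D$ in place of $D$.

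**Step 2: freezing the large coordinates.** Let $I=\{i:r_i(0)\le T^5\}$. For $i\in I$ we have $r_i\le T^6$ on $[0,T]$.

Delete from $[0,T]$ all times within $\sqrt T$ of one of the numbers $-y_i(0)/w_i(0)$. This changes the left side of (7) by $O(T^{-1/2})$ and leaves at most $N+1$ deterministic intervals. Fix one of them. For $t$ in this interval and $0\le s\le\sqrt T/2$,
$$y_i(t)+sw_i(t)=y_i(0)+(t+s)w_i(0)+O(T^2).$$
Let $i\notin I$. If $|w_i(0)|\ge T^2$, the main term has constant sign and modulus at least $T^{5/2}/2$. Otherwise $|y_i(0)|\ge T^5-T^4$, and the same conclusion holds. Thus $\phi(y_i+sw_i)$ equals a fixed sign $\zeta_i$, and (4) applies with $s_*=\sqrt T/2$.

Some coordinate has $r_i(0)\ge cT^{20}$. The same argument, split at $|w_i(0)|=T^7$, shows that it has $|y_i|\ge T^7$ on the interval. Since $\sum_jy_j=0$, both signs occur among the $\zeta_j$ with $j\notin I$.

Extend $\zeta$ to $I$ by requiring $(L\zeta)_I=0$. This is possible because $L_{II}$ is positive definite, and the maximum principle gives $|\zeta_i|\le1$. Only finitely many vectors $\zeta$ can arise and none is constant, so $c\le\zeta^\top L\zeta\le C$.

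**Step 3: removing the small coordinates.** Put
$$Z_I=\tfrac12w_I^\top L_{II}^{-1}w_I+\sum_{i\in I}\big[\Psi(\ell,y_i,w_i)-\zeta_i(y_i-hw_i)\big].$$
On our interval, $\dot w_I=-gL_{II}(\phi-\zeta)_I$. So (3) gives
$$\mathcal DZ_I=-g\,(\phi-\zeta)_I^\top L_{II}\big(\psi-(\tau-h)\zeta\big)_I .$$
Using (4) and $(L\zeta)_I=0$, we obtain
$$\mathcal DZ=g(h-\tau)\,\zeta^\top L\zeta+\mathcal DZ_I+O(T^{-1/2}).$$
A jump from $\ell$ to $j$ changes $Z$ by $-(h(j)-h(\ell))\zeta^\top w+O(\sqrt{R/T})$. By Cauchy–Schwarz, $(\zeta^\top w)^2\le2R\,\zeta^\top L\zeta$. Hence, for $a\ge1$,
$$D\le\big[g(h-\tau)+(a-1)\Gamma h\big]\zeta^\top L\zeta+\mathcal DZ_I+O(T^{-1/2}),\tag{8}$$
and the reverse inequality holds for $a\le1$. The bracket has $\mu$-mean $\beta(a-\nu_0)$. Its expected integral over the interval is this mean times the length, up to $O(1)$.

To handle $\mathcal DZ_I$, note that $Z_I\ge c\|w_I\|^2-C$ and that the jumps of $Z_I$ are $O(\|w_I\|)$. Choose $K=C_1\sqrt T$ so that $Z_I\le K$ in every mode whenever $\max_{i\in I}r_i\le\sqrt T$. Let $\chi$ be smooth, equal to the identity on $(-\infty,1]$ and constant on $[2,\infty)$. Put $\hat Z=K\chi(Z_I/K)$.

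The second-order jump terms in $\mathcal D\hat Z$ are $O(\|w_I\|^2/K)$. They vanish unless $Z_I\le2K$ in some mode, so they are bounded. Since $\mathcal DZ_I$ is bounded too, $|\mathcal D\hat Z-\mathcal DZ_I|\le Cn_T$. As $|\hat Z|\le C\sqrt T$, Dynkin's formula gives
$$\Big|\mathbb E\int\mathcal DZ_I\,dt\Big|\le C\sqrt T+C\,\mathbb E\int n_T\,dt$$
on the interval. Summing (8) over the intervals proves (7) and its counterpart.

**Step 4: averaging over scales.** Take a large integer $T_1$, put $T_{j+1}=T_j^{12}$, and let $T=T_J$. For $R_0$ large enough, $R\ge T^{20}$ throughout $[0,T]$. For each $j\le J$, apply (7) to the consecutive blocks of length $T_j$ in $[0,T]$, and then average over $j$.

The ranges $(\sqrt{T_j},T_j^6]$ are disjoint, so $\sum_jn_{T_j}\le N$. The errors therefore total at most $CT_1^{-1/2}+CN/J$, which is below $c/2$ for large $T_1$ and $J$.

Fix these values. As $R_0\to\infty$, we have $R_t/R_0\to1$ uniformly on $[0,T]$. So (6) gives $r_0$ such that, for $R_0\ge r_0$,
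$$\mathbb EZ_T^a\le Z_0^a-c\quad(1\le a<\nu_0),\qquad \mathbb EZ_T^a\ge Z_0^a\quad(\nu_0<a\le1).$$

**Step 5: conclusion.** Let $S$ be the first multiple of $T$ at which $R\le r_0$.

In case (i), take $a\ge1$ with $q<a<\nu_0$. The first inequality gives $\mathbb ES<\infty$ and $\sup_t\mathbb E[R_t^a;S>t]\le C$. In a mode with $b=1$, the function $\frac12w^\top L^+w+g\sum_i\Phi(y_i)$ has derivative $-\tau g^2\phi^\top L\phi$, which vanishes only at $y=0$. By LaSalle's principle that mode is globally asymptotically stable, as in [3]. Lemma 2.1 with $\mathcal K=\{R\le r_0\}$ proves (i).

In case (ii), take $\nu_0<a<\min\{q,1\}$. The second inequality gives
$$\mathbb E[Z_{nT}^a;S>nT]\ge Z_0^a-Cr_0^a>0$$
for all $n$, if $R_0$ is large. From any $z_0\ne0$, an outage that begins when $w\ne0$ reaches such an energy with positive probability, as in Theorem 3.1. Hence $\mathbb E\rho_t^a\not\to0$, and Lemma 2.2 proves (ii). ∎

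### C. The cost of saturation

When the links are up in only one mode, the local assumption can be removed. This case allows exponential up times and arbitrary phase-type outages.

**Corollary 3.4.** In the setting of Theorem 3.3, suppose that $b=1$ in exactly one mode. For every graph and all $k,u_{\max}>0$:

(i) without saturation, mean-square consensus is global if and only if $\tau>\beta/2$, and Assumption 2.1 then holds;

(ii) with saturation, consensus in mean is global if $\tau>\beta/2$ and fails from every $z_0\ne0$ if $\tau<\beta/2$;

(iii) with saturation and $N=2$, the region $\mathscr C$ is the whole space if $\tau>5\beta/6$, and is $\{z=0\}$ otherwise.

*Proof.* Diagonalizing $L$ reduces the unsaturated network to systems $\dot v=-\bar kgy$, $\dot y=v+\tau\dot v$, with $\bar k>0$. For $\Phi=y^2/2$, formula (2) gives
$$\Psi=y^2/2-hyv-\bar hv^2,\qquad \bar h=\int_0^\infty se^{s\Pi}(g-1)\,ds .$$
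In the up mode $*$ we have $h(*)=\mu(gh)=\beta/2$. Set
$$V=\Psi+\Big(\frac1{2\bar k}+\frac{\tau\beta}4+\bar h(*)\Big)v^2 .$$
The first identity in (3) gives
$$\mathcal DV=-\bar k(\tau-\beta/2)\,gy^2,\qquad 2V(*)=y^2-\beta yv+(1/\bar k+\tau\beta/2)v^2 .$$

If $\tau\le\beta/2$, start in mode $*$ with $v=0$ and $y\ne0$. Then $\mathbb EV$ is positive and nondecreasing, which rules out mean-square convergence.

If $\tau>\beta/2$, then $V(*)$ is positive definite. In any other mode, $V$ equals its expected value at the next entry to $*$, so it is positive definite there too. The quadratic form $\mathbb E\int_0^1gy^2dt$ of the initial state is also positive definite, because $y\equiv0$ on an up interval forces $v=0$. Thus $\mathbb EV$ decays exponentially, and Borel–Cantelli gives Assumption 2.1.

Parts (ii) and (iii) follow from Theorems 3.3 and 3.1. ∎

**Remark 1.** Coupled quadratic Lyapunov functions with a local sector condition, the certificate used in [1], exist on a small ellipsoid whenever the unsaturated network is mean-square stable. For two agents with $\beta/2<\tau\le5\beta/6$, Corollary 3.4 shows that no such ellipsoid lies in $\mathscr C$. The mean-square conclusion in item (iii) of the main theorem of [1] therefore does not follow from that certificate. The certificate controls the process up to its first exit from the ellipsoid, and the rare paths that exit dominate the second moment.

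## IV. Examples

**Example 4.1.** Take two agents and a two-state link with $T_{\rm d}=T_{\rm u}=1$, so that $\beta=1$.

For $\tau=1$, the mean-square error is $O(t^{-1/2})$, and this exponent is exact. For $\tau=0.7$, almost every trajectory reaches consensus and the unsaturated network is exponentially mean-square stable. Yet $\limsup t^{-0.4}\,\mathbb E\|z_t\|^2>0$ from every $z_0\ne0$.

Now take $\tau=0.1$ and $k=200$, and consider the unsaturated system in the coordinates $(20x,v)$. An up period of length $t$ multiplies the norm by at most $(1+40t)e^{-20t}$, and a down period by at most $1+20t$. Since $\log41+\log21<20$, Jensen's inequality and the law of large numbers give Assumption 2.1. However, $\tau<1/6$. For every finite actuator limit, the agents therefore separate with positive probability from every $z_0\ne0$.

**Example 4.2.** Place double integrators on the three-agent network of [1], whose generator is
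$$\Pi=\varepsilon\begin{bmatrix}-2&1&1\\2&-4&2\\1&1&-2\end{bmatrix}.$$
In mode 1, agent 1 hears agent 3 and agent 3 hears agent 2. Mode 2 has no links. In mode 3, agent 2 hears agent 3. Thus $\{2,3\}$ is a root pair with $b=(1,0,1)$, and agent 1 is a follower with $b=(1,0,0)$.

Here $\mu=(2,1,2)/5$. The correlation times are $1/(10\varepsilon)$ for the pair and $14/(15\varepsilon)$ for the follower, so
$$\nu_{\rm pair}=30\,\varepsilon\tau-\tfrac12,\qquad \nu_{\rm fol}=\tfrac{45}{14}\,\varepsilon\tau-\tfrac12 .$$
Since $\nu_{\rm pair}/2>\nu_{\rm fol}$, the two bounds in Theorem 3.2(ii) coincide. Under Assumption 2.1, almost sure consensus is global exactly when $\varepsilon\tau\ge7/45$.

The unsaturated system is block triangular. The proof of Corollary 3.4 applies to both diagonal blocks, because the signal of the pair is itself a two-state chain. So Assumption 2.1 holds when $\varepsilon\tau>7/15$. Consequently, for all $k,u_{\max}>0$, mean-square consensus on this network is global if and only if $\varepsilon\tau>7/9$.

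## V. Conclusions

For saturated double integrators with an almost surely exponentially stable linearization, consensus is controlled by the ratio $\tau/\beta$. We found the thresholds for almost sure consensus and for every moment in the case of two agents. We also found the almost sure threshold for acyclic followers of a leader or root pair, and the first-moment threshold for every connected undirected graph with a common on/off signal.

Three questions remain open. The first is the gap between $\min_i\kappa_i$ and $\min_i\nu_i$ for deep directed networks. The second is the boundary case $\tau=\beta/2$ in Theorem 3.3 for $N\ge3$. The third is the exact mean-square threshold on a general undirected graph, which Theorem 3.3 places between $\beta/2$ and $3\beta/2$.

## References

[1] T. C. Silva and M. A. Hsieh, "Local input-to-state stability for consensus in the presence of intermittent communication and input saturation," arXiv:2605.24132.

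[2] H. J. Sussmann, E. D. Sontag and Y. Yang, "A general result on the stabilization of linear systems using bounded controls," *IEEE Trans. Autom. Control* 39, 1994.

[3] Z. Meng, Z. Zhao and Z. Lin, "On global leader-following consensus of identical linear dynamic systems subject to actuator saturation," *Syst. Control Lett.* 62, 2013.

[4] T. Yang, Z. Meng, D. V. Dimarogonas and K. H. Johansson, "Global consensus for discrete-time multi-agent systems with input saturation constraints," *Automatica* 50, 2014.

[5] H. Su, M. Z. Q. Chen, J. Lam and Z. Lin, "Semi-global leader-following consensus of linear multi-agent systems with input saturation via low gain feedback," *IEEE Trans. Circuits Syst. I* 60, 2013.

[6] A. Chaillet, Y. Chitour, A. Loría and M. Sigalotti, "Uniform stabilization for linear systems with persistency of excitation. The neutrally stable and the double integrator cases," arXiv:math/0702687.

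[7] D. Chatterjee, S. Amin, P. Hokayem, J. Lygeros and S. S. Sastry, "Mean-square boundedness of stochastic networked control systems with bounded control inputs," arXiv:1004.0793.

[8] A. A. Stoorvogel, A. Saberi and S. Weiland, "On external semi-global stochastic stabilization of linear systems with input saturation," *Proc. American Control Conference*, 2007.

[9] A. A. Stoorvogel and A. Saberi, "On external semi-global stochastic stabilization of a double integrator with input saturation," *Proc. IEEE Conference on Decision and Control*, 2008.

[10] X. Wang, A. Saberi, A. A. Stoorvogel and H. F. Grip, "Further results on the disturbance response of a double integrator controlled by a saturating linear static state feedback," *Automatica* 48, 2012.

[11] J. Lamperti, "Criteria for the recurrence or transience of stochastic process. I," *J. Math. Anal. Appl.* 1, 1960.

[12] S. Aspandiiarov, R. Iasnogorodski and M. Menshikov, "Passage-time moments for nonnegative stochastic processes and an application to reflected random walks in a quadrant," *Ann. Probab.* 24, 1996.

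[13] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*, MIT Press, 1984.

[14] M. Hairer, "How hot can a heat bath get?," *Comm. Math. Phys.* 292, 2009; arXiv:0810.5431.

[15] Y. Fang and K. A. Loparo, "Stochastic stability of jump linear systems," *IEEE Trans. Autom. Control* 47, 2002.
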